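# Score Estimation by Gradient Descent at a Nearly Parametric Rate: Optimization, Generalization and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a diffusion model is learned by running a gradient method on a non-convex regression problem with noisy labels. Han, Razaviyayn and Xu studied the basic instance of this procedure: a two-layer ReLU network trained by early-stopped gradient descent (GD) on $N$ samples from a compactly supported law on $\mathbb R^d$, each corrupted once. Their error bound is $\tilde O(N^{-2/(d+3)})$, at a width above $N^{26}$.

We show that GD with the same data, loss and initialization attains the error $\tilde O(1/N)$, once the neurons have a bias and the ReLU is replaced by a rescaled softplus, SiLU or GELU. Width $\tilde O(N)$ suffices, and polylogarithmic width suffices if the output is rescaled. For the ReLU itself we obtain $\tilde O(N^{-(d+2)/(2d+3)})$ at width at most $\tilde O(N)$, and we prove that this exponent is exact in the infinite-width limit. Finally, with one network per dyadic time window, GD attains the minimax rate up to logarithms for every time cutoff $T_0\ge0$, and adapts to the covering dimension $k$ of the support. At $T_0=0$ this rate is $N^{-\min(1,4/k)}$. No smoothness of the data and no eigenvalue condition is assumed.

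## 1 Introduction

A diffusion model adds Gaussian noise to data and generates samples by reversing that process [20]. The reversal needs the score of the noisy law at every time. In practice a neural network is trained to recover clean samples from corrupted ones, and the score is read off from its output.

Most statistical guarantees for this procedure concern an exact minimizer of the empirical loss, which no known algorithm is guaranteed to find. Han, Razaviyayn and Xu [10] instead analyze the output of GD. Their main theorem gives the weighted score error $\tilde O(N^{-2/(d+3)})$ for a two-layer ReLU network of width $m\gtrsim N^{26+4/(d+3)}$, under a Lipschitz condition and a lower bound on the spectrum of a Gram matrix. They leave open whether the width and the dependence on the dimension can be improved, and whether low-dimensional structure can be exploited.

**Our Work and Contributions.** We determine the optimal rate for their risk, up to logarithms, and show that GD attains it. Throughout,
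$$\kappa=\frac{d+2}{2d+3}\in\Big(\frac12,\frac35\Big].$$
The table omits logarithmic factors. In its first three rows the time horizon $T$ and the inverse cutoff $1/T_0$ are polylogarithmic in $N$. This is the regime of [10], whose constants grow at least polynomially in $1/T_0$.

| Result | Activation | Width | Error |
|---|---|---|---|
| [10] | ReLU | $N^{26+4/(d+3)}$ | $N^{-2/(d+3)}$ |
| Theorem 3.7(a) | smooth | $N$, or polylogarithmic with output scaling | $N^{-1}$ |
| Theorem 3.7(b) | ReLU | $N^{5\kappa/3}\le N$ | $N^{-\kappa}$ |
| Theorem 3.8, any $T_0\in[0,1]$ | smooth, one network per window | polynomial | $N^{-1}(T_0\vee N^{-2/k})^{-(k/2-2)_+}$ |

The second and fourth rates are minimax optimal up to logarithms (Theorem 3.9). The third is exact for ReLU training at infinite width, even for data on two points (Theorem 3.10). The ReLU falls short because of the Gaussian tails. Learning them takes many iterations, and over those iterations the ReLU kernel fits noise in the bulk. A smooth activation can be trained for a polynomial time while its statistical complexity stays polylogarithmic.

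Our upper bounds do not compare the training trajectory with a kernel trajectory. We approximate the denoiser by a band-limited function and construct weights near the initialization that represent it. We then track the distance from the GD iterates to these weights. This removes the Gram matrix from the analysis and allows small widths.

**Related Literature.** Three lines of work are relevant.

The first concerns training guarantees for diffusion models. Besides [10], Strasman, Surendran and Le Corff [21] analyze stochastic gradients for two-layer ReLU networks. Their bound is expressed through the spectrum of the limiting kernel and a spectral remainder. The paper [26] treats GD for flow matching with many frozen draws per data point, and [22] studies how repeated noise draws lead to memorization. As in [10], we corrupt each sample only once. We know of no earlier nearly parametric rate for GD in this setting, and of no earlier lower bound for the ReLU dynamics.

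The second concerns estimators that ignore optimization. Fast rates at positive noise levels are known for kernel estimators [24, 25] and for empirical risk minimizers over deep networks [6, 7]. Closest to ours is the work of Gao and Jiao [7]. They prove joint analyticity of the denoiser in space and noise level, and analyze the global empirical minimizer with one draw per sample. Polynomial approximation of denoisers also appears in [8]. Our Lemma 3.1 is a variant of these analyticity results, using the regularized denominator of [13, 24]. For shallow ReLU networks, Liu, Yang and Zhu [15] obtain the rate $N^{-(d+3)/(2d+3)}$ at a fixed time, again for an exact minimizer. Separate networks on dyadic time windows were used in [19].

The third concerns GD for regression with shallow networks [4, 14, 18]. Our potential argument combines the comparator method of Ji and Telgarsky [12] with the offset analysis of early stopping of Vaškevičius, Kanade and Rebeschini [23]. We also use Fourier representations as in [2], random quadrature as in [1], Makovoz's refinement of Maurey's sampling argument [16], and the output scaling of [5].

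## 2 Preliminaries and Problem Statement

**Forward Process.** Let $X_0\sim p_0$, and let $Z\sim\mathcal N(0,I_d)$ be independent of it. The Ornstein–Uhlenbeck process has marginals
$$X_t=\alpha(t)X_0+\sqrt{h(t)}\,Z,\qquad \alpha(t)=e^{-t/2},\qquad h(t)=1-e^{-t}.$$
Write $p_t$ for the density of $X_t$. We fix $0\le T_0\le1$ and $T\ge2$.

**Assumption 2.1.** $\|X_0\|\le D$ almost surely.

**Score Matching.** Let $f_*(x,t)=\mathbb E[X_0\mid X_t=x]$. Tweedie's formula gives $\nabla\log p_t=(\alpha f_*-x)/h$, so an estimate $f$ of $f_*$ yields the score estimate $\mathsf s_f=(\alpha f-x)/h$. The risk of [10] is
$$\mathcal R(f)=\frac1{T-T_0}\int_{T_0}^T\frac{h^2}{\alpha^2}\,\mathbb E\|\mathsf s_f(X_t,t)-\nabla\log p_t(X_t)\|^2dt=\frac1{T-T_0}\int_{T_0}^T\mathbb E\|(f-f_*)(X_t,t)\|^2dt .$$
The training set consists of $N$ independent triples $(t_j,X_{0,j},X_{t_j})$ with $t_j$ uniform on $[T_0,T]$. The inputs are $u_j=(X_{t_j},t_j)\in\mathbb R^n$, where $n=d+1$. The labels are $y_j=X_{0,j}$. Note that $\kappa=(n+1)/(2n+1)$.

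**Neural Network-Based Parameterization.** With $z=(u,1)$, let
$$f_W(u)=\frac{\mu}{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^\top z),\qquad \sigma(v)=\frac{\sigma_0(\gamma v)}{\gamma}.$$
The output scale is $\mu\ge1$, and $\mu=1$ is the standard choice. The width $m$ is even. For $r\le m/2$, draw $a_r$ uniformly from $\{\pm1\}^d$ and $w_r(0)$ from $\mathcal N(0,I_{n+1})$, all independently. Set $a_{r+m/2}=-a_r$ and $w_{r+m/2}(0)=w_r(0)$, so that $f_{W(0)}=0$.

In the *ReLU case*, $\sigma_0(v)=v_+$. Then $\sigma=\sigma_0$ for every $\gamma$, and we put $\sigma'(v)=\mathbb I\{v\ge0\}$. In the *smooth case*, $\sigma_0$ is softplus, SiLU or GELU. We use only the following facts.

- In the smooth case, $\sigma_0'$ is holomorphic and bounded on the strip $|\operatorname{Im}v|\le2$.
- In both cases, $\sigma_0''$ is a finite signed measure whose variation outside $[-v,v]$ is $O(e^{-v/2})$.
- The number $c_\sigma=\int e^{-iv}\sigma_0''(dv)$ is nonzero. For ReLU, softplus, SiLU and GELU it equals $1$, $\pi/\sinh\pi$, $\pi^2\cosh\pi/\sinh^2\pi$ and $2e^{-1/2}$ respectively.

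Only $W=(w_r)$ is trained:
$$W(\tau+1)=W(\tau)-\frac{\eta}{\mu^2}\nabla\widehat{\mathcal L}(W(\tau)),\qquad \widehat{\mathcal L}(W)=\frac1{2N}\sum_{j=1}^N\|f_W(u_j)-y_j\|^2 .\tag{2.1}$$
Given a horizon $\bar\tau$, let $\hat\tau$ minimize the training loss over $0\le\tau<\bar\tau$. The estimator is $\Pi_Df_{W(\hat\tau)}$, where $\Pi_D$ is the projection onto the centered ball of radius $D$.

The network of [10] has no bias and is positively homogeneous in $(x,t-T_0)$. The next result shows that a bias is necessary. In particular, the theorem of [10] needs this amendment.

**Proposition 2.2.** Let $p_0$ be supported within distance $D/20$ of a point of norm $D/2$. If $f$ is positively homogeneous of degree one in $(x,t-T_0)$, then $\mathcal R(\Pi_Df)\ge c(d,D)>0$.

*Proof.* We have $0.45D\le\|f_*\|\le0.55D$. Suppose the error at $v=(x,t-T_0)$ is at most $0.1D$. Then $\|f(v)\|\ge0.35D$, so $\|\Pi_Df(2v)\|\ge0.7D$, and the error at $2v$ is at least $0.15D$. Integrate this alternative over $\|x\|\le1$ and $(t-T_0)/(T-T_0)\in[\frac14,\frac12]$. There the input density is at least $c/(T-T_0)$ at both $v$ and $2v$. ∎

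**Neural Tangent Kernels.** The Jacobian of the network acts by
$$J_WV(u)=\frac\mu{\sqrt m}\sum_ra_r\,\sigma'(w_r^\top z)\,v_r^\top z ,$$
and we write $J_0=J_{W(0)}$. The ReLU tangent kernel is $\mathsf K(u,u')=z^\top z'(\pi-\vartheta)/(2\pi)$, where $\vartheta$ is the angle between $z$ and $z'$. The infinite-width limit of (2.1) is [10, 11]
$$f^{\mathsf K}_0=0,\qquad f^{\mathsf K}_{\tau+1}=f^{\mathsf K}_\tau-\frac\eta N\sum_j\mathsf K(\cdot,u_j)\big(f_\tau^{\mathsf K}(u_j)-y_j\big).\tag{2.2}$$
We need it only for the lower bound.

## 3 Main Results

Constants $c,C$ depend only on $d$ and $D$ unless stated otherwise, and may change from line to line. We assume that $N$ exceeds such a constant. "With high probability" (w.h.p.) means with probability at least $1-CN^{-2}$. Put
$$Q=\log N+T+1/T_0,\qquad L=C_0\log N,\qquad q=\lceil L\rceil,\qquad R_0=D+2\sqrt L ,$$
where $C_0$ is a large constant. We treat two regression tasks together.

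- **Task A** is the problem of Section 2, with $Q\le N$. Set $\mathcal U=\{\|x\|\le R_0\}\times[T_0,T]$, $Y=D$, $R=R_0+T+1$ and $\ell=T_0/2$.
- **Task B** is noise prediction on a window $[s,2s]$, with $N^{-1}\le s\le1$. The time is uniform on the window, the input is $u=(X_t,t/\sqrt s)$, and the label is $y=Z\,\mathbb I\{\|Z\|\le2\sqrt L\}$. Let $\mathcal U$ be the set of inputs with $\operatorname{dist}(x,\alpha(t)\operatorname{supp}p_0)\le2\sqrt{h(t)L}$. Set $Y=2\sqrt L$, $R=R_0+3$ and $\ell=\sqrt s/2$.

In both tasks $\|y\|\le Y$, and $\|z\|\le R$ on $\mathcal U$. Also $\mathbb P(u\notin\mathcal U)\le\mathbb P(\|Z\|^2>4L)\le2^{d/2}e^{-L}$. We work on the high-probability event that all training inputs lie in $\mathcal U$. Write
$$F(u)=\mathbb E[y\mid u],\quad \varepsilon_j=y_j-F(u_j),\quad \|g\|_P^2=\mathbb E\big[\|g(u)\|^2\mathbb I_{\mathcal U}\big],\quad \|g\|_N^2=\frac1N\sum_j\|g(u_j)\|^2 .$$
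The quantities $Y,R,1/\ell$, and $A,\Omega,\gamma,B,\bar B,b$ below, are at most $N^C$ with an exponent independent of $C_0$. Any fixed product of them, multiplied by $e^{-L/2}$ or by $2^{-q}$, is therefore at most $N^{-5}$ when $C_0$ is large. We call such terms *negligible*.

The proof has four parts. We construct a good comparator, show that it stays good when the network is linearized at any nearby point, bound the effect of label noise, and analyze the iterates.

### 3.1 Approximation

**Lemma 3.1.** There is $\nu:\mathbb R^n\to\mathbb C^d$, bounded by $A=C\sqrt LR^n$ and vanishing for $\|\xi\|>\Omega=CL^2/\ell$, such that $F_\Omega(u)=\int e^{i\xi^\top u}\nu(\xi)d\xi$ is real and $\|F_\Omega-F\|_P^2\le N^{-4}$.

*Proof.* Let $\zeta=(x-\alpha(t)x_0)/\sqrt{h(t)}$, $G=e^{-\zeta^\top\zeta/2}$ and $p=\int G\,p_0(dx_0)$. Put $\psi=x_0$ in Task A and $\psi=\zeta$ in Task B. Define
$$F_\infty=\frac{\int\psi G\,dp_0}{p},\qquad F_L=\frac{\int\psi G\,dp_0}{p+e^{-L}} .$$
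In Task A, $F=F_\infty$. In Task B, Jensen's inequality gives $\|F-F_\infty\|_P^2\le\mathbb E[\|Z\|^2\mathbb I\{\|Z\|^2>4L\}]$, which is negligible.

The density of $X_t$ is $(2\pi h)^{-d/2}p$, and $\|F_\infty\|\le CR/\sqrt h$ on $\mathcal U$. Since $F_\infty-F_L=F_\infty e^{-L}/(p+e^{-L})$, we get
$$\|F_\infty-F_L\|_P^2\le CR^{d+2}(\min h)^{-d/2-1}e^{-L},$$
which is also negligible. It remains to approximate $F_L$.

Fix a real point $(x,t)$ with $t>0$. Consider complex $(x',t')$ with $\|x'-x\|\le c\sqrt{h(t)}/L$ and $|t'-t|\le ch(t)/L$, and let primes denote values there. Then
$$\|\zeta'-\zeta\|\le Cc(1+\|\zeta\|)/L,\qquad |\zeta'^\top\zeta'-\zeta^\top\zeta|\le Cc(1+\|\zeta\|^2)/L .$$
Take $c$ small. If $\|\zeta\|^2\le8L$, then $|G'-G|\le G/4$ and $\|\psi'\|\le C\sqrt L$. Otherwise
$$(1+\|\psi'\|)(G+|G'|)\le C(1+\|\zeta\|)e^{-\|\zeta\|^2/4}\le e^{-L}/4 .$$
Hence $|p'+e^{-L}|\ge\frac34(p+e^{-L})$. So $F_L$ is holomorphic in this neighborhood and bounded there by $C\sqrt L$.

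Let $\mathcal B\supset\mathcal U$ be the product of $[-R_0,R_0]^d$ with the range of the last input coordinate. Around each point of the sup-norm $\ell$-neighborhood of $\mathcal B$, the complex neighborhood above contains a polydisc of radius $c\ell/L$ in the variable $u$. Cauchy's estimate gives $\|\partial_i^jF_L\|\le C\sqrt L\,j!\,(CL/\ell)^j$ at these points.

Convolve the indicator of the $\ell/2$-neighborhood of $\mathcal B$ with $q$ copies of a smooth probability density scaled to $[-\frac\ell{2q},\frac\ell{2q}]^n$. The result $\chi$ equals $1$ on $\mathcal B$ and vanishes outside the $\ell$-neighborhood. Putting one derivative on each factor shows $|\partial_i^j\chi|\le(Cq/\ell)^j$ for $j\le q$. By Leibniz's rule,
$$\|\partial_i^q(\chi F_L)\|\le C\sqrt L\,(C'L^2/\ell)^q .$$
Set $\Omega=e\sqrt n\,C'L^2/\ell$. Integration by parts bounds the Fourier transform of $\chi F_L$ by $A\min\{1,e^{-q}(\Omega/\|\xi\|)^q\}$. Restricting the inversion integral to $\|\xi\|\le\Omega$ costs at most $CA\Omega^ne^{-q}$, which is negligible. ∎

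From now on $\gamma\ge\Omega R$. In the ReLU case this is only a choice made in the analysis. Let $\varphi$ be the density of $w\sim\mathcal N(0,I_{n+1})$.

**Lemma 3.2.** There is $v:\mathbb R^{n+1}\to\mathbb R^d$, supported in $[-3,3]^{n+1}$, with $\|v\|_\infty\le CA\gamma^{n+1}$ and
$$\sup_{u\in\mathcal U}\big\|\mathbb E_w[v(w)\sigma'(w^\top z)]-F_\Omega(u)\big\|\le N^{-2}.$$

*Proof.* Let $\chi$ be smooth, equal to $1$ on $[-2\gamma,2\gamma]$ and to $0$ outside $[-3\gamma,3\gamma]$, with $|\chi|,|\chi'|\le1$. Put $\psi(\beta)=-(e^{-i\beta}\chi(\beta))'/c_\sigma$. For $|\theta|\le\gamma$, integration by parts gives
$$\int\sigma_0'(\theta+\beta)\psi(\beta)d\beta=\frac1{c_\sigma}\int e^{-i(\beta-\theta)}\chi(\beta-\theta)\,\sigma_0''(d\beta)=e^{i\theta}+O(e^{-\gamma/2}).$$
Take $\theta=\xi^\top u$, integrate against $\nu(\xi)$, and substitute $(\xi,\beta)=\gamma w$. This gives the claim with $v(w)=\gamma^{n+1}\operatorname{Re}[\nu(\xi)\psi(\beta)]/\varphi(w)$. The error is negligible because $\gamma\ge L$. ∎

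**Theorem 3.3 (Approximation).** Let $B=CA\gamma^{n+1}$. W.h.p. there are numbers $c_r$ with $\frac1m\sum_rc_r^2\le B^2$ such that the vectors $\Delta_r=c_re_{n+1}/(\mu\sqrt m)$ have the following properties.

(a) In the smooth case, if $m\ge C\gamma^C$, then $\|J_0\Delta-F\|_N^2\le CN^{-2}$.

(b) In the ReLU case, $\max_r|c_r|\le B$ and $\|J_0\Delta-F\|_N^2\le C(B^2L/m+N^{-2})$.

*Proof.* By Markov's inequality, $\|F_\Omega-F\|_N^2\le N^{-2}$ w.h.p. So it suffices to compare
$$J_0\Delta(u)=\frac1m\sum_rc_ra_r\sigma'(w_r(0)^\top z)$$
with the expectation in Lemma 3.2.

For (b), take $c_r=a_r^\top v(w_r(0))$. Since $\mathbb E a_ra_r^\top=I_d$, the sum is an average of $m/2$ independent terms with the required mean, whose coordinates are bounded by $B$. Apply Hoeffding's inequality at each $u_j$.

For (a), divide $[-3,3]^{n+1}$ into at most $(C\gamma R)^{n+1}$ equal cubes of diameter at most $1/(\gamma R)$. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $q$ on each cube and vanish elsewhere. For $u\in\mathcal U$, Taylor expansion shows that $w\mapsto\sigma_0'(\gamma w^\top z)$ is within $C2^{-q}$ of an element of $\mathcal V$ on $[-3,3]^{n+1}$.

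Let $\Phi(w)$ be the vector of values of an $L^2(\varphi)$-orthonormal basis of $\mathcal V$. Expanding in Legendre polynomials, and using that $\varphi$ is bounded below on the cubes, we see that $\dim\mathcal V$ and $\sup_w\|\Phi(w)\|^2$ are at most $K_0=(C\gamma Rq^2)^{n+1}$. Put
$$\Psi_r=a_r\otimes\Phi(w_r(0)),\qquad \widehat G=\frac1m\sum_r\Psi_r\Psi_r^\top,\qquad \bar v=\mathbb E[v(w)\otimes\Phi(w)].$$
We have $\mathbb E\widehat G=I$. Entrywise Hoeffding bounds give $\widehat G\succeq I/2$ w.h.p. when $m\ge CK_0^4L$, and this is implied by $m\ge C\gamma^C$.

Set $c_r=\Psi_r^\top\widehat G^{-1}\bar v$, which is zero if $w_r(0)$ lies outside the cubes. Bessel's inequality gives $\frac1m\sum c_r^2=\bar v^\top\widehat G^{-1}\bar v\le2\|v\|_\infty^2$. Moreover $\frac1m\sum c_r\Psi_r=\bar v$, which says that
$$\frac1m\sum_rc_ra_r\,g(w_r(0))=\mathbb E[v(w)g(w)]\qquad\text{for all }g\in\mathcal V .$$
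The quadrature error for $\sigma'(w^\top z)$ is thus at most $CB2^{-q}$, which is negligible. ∎

### 3.2 Coupling

The comparator is $U=W(0)+\Delta$, and it satisfies $\mu\|U-W(0)\|_F\le B$. For $\bar B\ge B$ define
$$\mathcal W=\{W:\mu\|W-U\|_F\le\bar B\},\qquad g_W=f_W+J_W(U-W).$$
Thus $g_W$ is the linearization at $W$, evaluated at $U$.

**Theorem 3.4 (Coupling Error).** W.h.p. the following hold for all $W\in\mathcal W$.

(a) In the smooth case, $\|g_W-J_0\Delta\|_N^2\le C\gamma^2R^4\bar B^4/(\mu^2m)$.

(b) In the ReLU case, for Task A with $\mu=1$, $\|g_W-J_0\Delta\|_N^2\le CQ^C\bar B^4(m^{-3/5}+N^{-1})$.

*Proof of (a).* Both $g_W-f_U$ and $f_U-J_0\Delta$ are first-order Taylor remainders. Since $|\sigma''|\le C\gamma$, each is at most $C\mu m^{-1/2}\gamma R^2(\bar B/\mu)^2$ on $\mathcal U$. ∎

Part (b) counts changes of activation pattern and is proved in Appendix A.

### 3.3 Label Noise

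An *atom* is a function $u\mapsto z_i\,\sigma'(w^\top z)\,\mathbb I_{\mathcal U}(u)$ with $i\le n+1$. Here $w$ is arbitrary in the ReLU case, and $\|w\|\le L$ in the smooth case. Let $\mathcal G(b)$ consist of the $\mathbb R^d$-valued functions whose coordinates are mixtures of atoms under signed measures of total variation at most $b$. Let $\mathcal N_{\mathcal U}$ be the number of balls of radius $1/(\gamma L)$ needed to cover $\mathcal U$.

We use two known results.

**(F1)** [17, Lemma 5.14, applied to halfspaces]. For every finite set in $\mathbb R^n$ and every $K\ge1$, there are at most $C_nK$ halfspaces such that each halfspace differs from one of them on at most a fraction $K^{-1/n}$ of the points.

**(F2)** [9, Theorem 11.2]. Let $\mathcal F$ be a class of real functions bounded by $M$. The probability that $\|f\|_{L^2}>2\|f\|_N+\epsilon$ for some $f\in\mathcal F$ is at most
$$3\,\mathbb E\,\mathcal N_2(\sqrt2\epsilon/24)\exp\big(-N\epsilon^2/(288M^2)\big).$$
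Here $\mathcal N_2$ is the covering number of $\mathcal F$ in the empirical $L^2$ norm of $2N$ independent inputs.

**Theorem 3.5 (Label Noise).** Let $1\le b\le N^C$, and define
$$\begin{aligned}&\text{smooth case:}&&\rho=\rho'=CY^2L^{n+1}\mathcal N_{\mathcal U}/N,\\ &\text{ReLU case:}&&\rho=C(Y^2+bYR)LN^{-\kappa},\qquad \rho'=C(Y^2L+b^2R^2)N^{-\kappa}.\end{aligned}$$
W.h.p., for all $g\in\mathcal G(b)$ and $\tilde g\in\{g,\,g-F\}$,
$$|\langle\varepsilon,\tilde g\rangle_N|\le\tfrac14\|\tilde g\|_N^2+\rho,\tag{3.1}$$
$$\|\Pi_Yg-F\|_P^2\le8\|g-F\|_N^2+\rho' .\tag{3.2}$$
Inequality (3.2) holds for any radius $Y\ge c$ and any fixed function $F$ bounded by $Y$.

*Proof.* Given a sample of $N$ or $2N$ inputs, we first construct a space $E$ of dimension at most $CK$ such that every atom is within empirical distance $\delta$ of $E$. We include the coordinates of $F$ in $E$, and write $P_E$ for the orthogonal projection.

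In the smooth case, partition $\mathcal U$ according to the covering and take piecewise polynomials of degree $q+1$. On each piece, $\gamma w^\top z$ stays within $1$ of its central value. So we may take $K=\mathcal N_{\mathcal U}L^n$ and $\delta=CR2^{-q}$.

In the ReLU case, take $K=\lceil N^{1-\kappa}\rceil$ and use the atoms of the halfspaces in (F1). Then $\delta=RK^{-1/(2n)}$, so
$$\delta/\sqrt N\le RN^{-\kappa},\qquad \delta^2/K\le R^2N^{-\kappa}.$$
In this case the atoms have at most $CN^n$ distinct restrictions to the sample.

*Proof of (3.1).* Condition on the inputs and consider one output coordinate. The $\varepsilon_j$ are independent, centered and bounded by $2Y$. Splitting $\tilde g$ along $E$ gives
$$|\langle\varepsilon,\tilde g\rangle_N|\le\tfrac14\|\tilde g\|_N^2+\|P_E\varepsilon\|_N^2+b\sup_{\text{atoms }\mathsf a}|\langle\varepsilon,(I-P_E)\mathsf a\rangle_N| .$$
Hoeffding's inequality, applied to an orthonormal basis of $E$, gives $\|P_E\varepsilon\|_N^2\le CY^2KL/N$ w.h.p. In the smooth case the last term is at most $2bY\delta$, which is negligible. In the ReLU case, Hoeffding's inequality and a union bound over the restrictions bound it by $CbY\delta\sqrt{L/N}$. Now sum over the coordinates.

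*Proof of (3.2).* Apply (F2) to the functions $\|\Pi_Yg-F\|\,\mathbb I_{\mathcal U}$. They are bounded by $2Y$, and a cover of $\mathcal G(b)$ induces a cover of them.

The projections $P_Eg$ lie in a ball of radius $CbR$ in dimension $CK$. They therefore have a $1/N$-cover of logarithmic size $CKL$. In the smooth case $(I-P_E)g$ is negligible.

In the ReLU case each coordinate of $(I-P_E)g$ lies in the convex hull of the $CN^n$ vectors $\pm b(I-P_E)\mathsf a$, whose norms are at most $b\delta$. Sampling $K$ vectors from the mixture shows that it is within $b\delta/\sqrt K$ of an average of $K$ of them. There are at most $e^{CKL}$ such averages.

In both cases (F2) applies with $\epsilon^2=\rho'/2$. Finally, $\|\Pi_Yg-F\|\le\|g-F\|$ pointwise. ∎

### 3.4 Early Stopping

The next statement is deterministic.

**Theorem 3.6 (Early Stopping).** Let $\eta\le c/R^2$, $S=\eta\bar\tau\ge1$ and $b=3\sqrt{n+1}\,\bar B$. Suppose that (3.1) holds on $\mathcal G(b)$ for some $\rho>0$, and that
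$$\sup_{W\in\mathcal W}\|g_W-F\|_N^2\le\rho,\qquad B^2+6\rho S\le\bar B^2.\tag{3.3}$$
In the smooth case suppose also that $\max_r\|w_r(0)\|\le L-1$ and $\mu^2m\ge CR^2\bar B^2S$. Then $W(\tau)\in\mathcal W$ and $f_{W(\tau)}\mathbb I_{\mathcal U}\in\mathcal G(b)$ for all $\tau\le\bar\tau$, and
$$\|f_{W(\hat\tau)}-F\|_N^2\le C(B^2/S+\rho).$$

*Proof.* Call $W$ *admissible* if $W\in\mathcal W$ and, in the smooth case, $\max_r\|w_r-w_r(0)\|\le1$. The initialization is admissible.

Let $W$ be admissible, and regard all functions as restricted to $\mathcal U$. By Cauchy–Schwarz, $J_WV\in\mathcal G(\sqrt{n+1}\,\mu\|V\|_F)$. Also
$$f_W=\int_0^1J_{W(0)+\theta(W-W(0))}\big(W-W(0)\big)\,d\theta .$$
Hence $f_W,g_W\in\mathcal G(b)$. Define the excess loss $\mathcal E(g)=\frac12\|g-y\|_N^2-\frac12\|\varepsilon\|_N^2$. By (3.1), every $g\in\mathcal G(b)$ satisfies
$$\tfrac14\|g-F\|_N^2-\rho\le\mathcal E(g)\le\tfrac34\|g-F\|_N^2+\rho .\tag{3.4}$$
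Put $e_W=\|f_W-F\|_N$. Convexity of the square loss in the prediction gives
$$\langle\nabla\widehat{\mathcal L}(W),W-U\rangle=\langle f_W-y,\,f_W-g_W\rangle_N\ge\mathcal E(f_W)-\mathcal E(g_W)\ge\tfrac14e_W^2-\tfrac{11}4\rho .\tag{3.5}$$

The $i$th coordinate of $\nabla_{w_r}\widehat{\mathcal L}$ is $\mu m^{-1/2}\langle f_W-F-\varepsilon,g\rangle_N$, where $g=a_rz_i\sigma'(w_r^\top z)$. This $g$ lies in $\mathcal G(1)$ and has $\|g\|_N\le CR$. Since $\sqrt\rho\le\bar B$, we can apply (3.1) to $\sqrt\rho\,g/R$. This yields $|\langle\varepsilon,g\rangle_N|\le CR\sqrt\rho$, and therefore
$$\|\nabla_{w_r}\widehat{\mathcal L}(W)\|^2\le C\mu^2R^2(e_W^2+\rho)/m .\tag{3.6}$$

Let $\mathcal D_\tau=\mu^2\|W(\tau)-U\|_F^2$ and $e_\tau=e_{W(\tau)}$. Suppose the iterates up to some $\tau<\bar\tau$ are admissible. Expand the square in (2.1), and use (3.5), (3.6) and $\eta\le c/R^2$. For $j\le\tau$ we get
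$$\mathcal D_{j+1}\le\mathcal D_j-\tfrac\eta2e_j^2+\tfrac{11}2\eta\rho+\tfrac\eta4(e_j^2+\rho)\le\mathcal D_j-\tfrac\eta4e_j^2+6\eta\rho .$$
Summing gives
$$\mathcal D_{\tau+1}+\frac\eta4\sum_{j\le\tau}e_j^2\le B^2+6\rho S\le\bar B^2 .\tag{3.7}$$
So $W(\tau+1)\in\mathcal W$. By (3.6), (3.7) and Cauchy–Schwarz,
$$\|w_r(\tau+1)-w_r(0)\|\le\frac{CR}{\mu\sqrt m}\,\eta\sum_{j\le\tau}\sqrt{e_j^2+\rho}\le\frac{CR\bar B\sqrt S}{\mu\sqrt m},$$
which is at most $1$ in the smooth case. By induction, all iterates up to $\bar\tau$ are admissible.

Finally, (3.7) gives $\min_{j<\bar\tau}e_j^2\le4B^2/S+24\rho$. Since $\hat\tau$ minimizes $\mathcal E(f_{W(\tau)})$, (3.4) gives $e_{\hat\tau}^2\le3\min_je_j^2+8\rho$. ∎

### 3.5 Score Estimation and Generalization

**Theorem 3.7 (Score Estimation and Generalization).** Suppose Assumption 2.1 holds and $T_0>0$. There are constants $c,C,C_1$, depending only on $d$ and $D$, with the following property. For any $0<\eta\le c/Q^2$, each bound below holds with probability at least $1-CN^{-2}$.

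(a) **Smooth activation.** Let $\gamma=C_1Q^4$ and $\bar\tau=\lceil N/\eta\rceil$. If $CQ^C\le m\le N^{\log N}$ and $\mu^2m\ge CQ^CN$, then
$$\mathcal R(\Pi_Df_{W(\hat\tau)})\le \frac{CQ^C}{N}.$$

(b) **ReLU.** Let $\mu=1$ and $\bar\tau=\lceil N^\kappa/\eta\rceil$. If $m\ge CQ^CN^{5\kappa/3}$, then
$$\mathcal R(\Pi_Df_{W(\hat\tau)})\le CQ^C\,N^{-\frac{d+2}{2d+3}}.$$

When $Q$ is polylogarithmic, part (a) allows $\mu=1$ with $m=\tilde O(N)$. It also allows $\mu=\sqrt N$ with $m$ polylogarithmic.

*Proof.* The risk never exceeds $4D^2$. After enlarging $C$, we may therefore assume $Q\le N^{c'}$ for any fixed $c'>0$. We are in Task A, with $R\le CQ$ and $\Omega\le CQ^3$. Thus $\gamma=C_1Q^4\ge\Omega R$ and $B\le CQ^C$.

(a) Here $\mathcal N_{\mathcal U}\le(C\gamma LR)^n$. Theorem 3.5 therefore holds with $\rho=\rho'=CQ^C/N$ for any $b\le N^C$. Since $N\le S\le2N$, the choice $\bar B^2=B^2+6\rho S$ gives $\bar B\le CQ^C$.

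Theorems 3.3(a) and 3.4(a), with the conditions on $m$, now give (3.3) and $\mu^2m\ge CR^2\bar B^2S$. Since $m\le N^{\log N}$, a Gaussian tail bound gives $\max_r\|w_r(0)\|\le L-1$ w.h.p. Theorem 3.6 and (3.2) yield
$$\|\Pi_Df_{W(\hat\tau)}-f_*\|_P^2\le CQ^C/N .$$
The complement of $\mathcal U$ contributes a negligible term.

(b) For $b=3\sqrt{n+1}\,\bar B$, inequality (3.1) holds with $\rho=C_2Q^2\bar BN^{-\kappa}$. This is linear in $\bar B$, and $S\le2N^\kappa$. So $\bar B=B+12C_2Q^2$ satisfies the second condition in (3.3).

By Theorems 3.3(b) and 3.4(b),
$$\sup_{W\in\mathcal W}\|g_W-F\|_N^2\le CQ^C(m^{-3/5}+N^{-1}).$$
This is at most $\rho$, by the width condition and $Q\le N^{c'}$. Conclude as in (a), using $S\ge N^\kappa$ and $\rho'\le CQ^CN^{-\kappa}$. ∎

We now remove the restriction on $T_0$. For $0<k\le d$, let $\mathcal P_k$ be the class of laws satisfying Assumption 2.1 whose support can be covered by $A_0\delta^{-k}$ balls of radius $\delta$, for every $\delta\in(0,1]$. Here $A_0$ is fixed and large enough in terms of $d$ and $D$. In particular, $\mathcal P_d$ contains every law satisfying Assumption 2.1. Define
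$$\psi_N=\frac1N\,\big(T_0\vee N^{-2/k}\big)^{-(k/2-2)_+}.$$

Let $j_0=\lceil\frac12\log_2N\rceil$, and split the clean samples into $j_0+1$ groups of size $N'=\lfloor N/(j_0+1)\rfloor$. Each sample is still corrupted only once. Define $\hat f$ as follows.

1. On $[1,T]$, use the estimator of Theorem 3.7(a), trained on group $0$.
2. On $[s,2s)$, where $s=2^{-j}$ and $1\le j\le j_0$, train a smooth network on Task B with group $j$. Use $\gamma=\Omega R$, $\mu=1$, $\eta=c/R^2$, $\bar\tau=\lceil N^{C_3}/\eta\rceil$ and $m=2\lceil N^{C_4}\rceil$. Output $\hat f=(x-\sqrt h\,\Pi_Yf_{W(\hat\tau)})/\alpha$.
3. For $t<2^{-j_0}$, output $\hat f=x/\alpha$.

The constants $C_3,C_4$ depend only on $d$ and $D$. The procedure does not use $k$, $A_0$ or $T_0$.

**Theorem 3.8 (Arbitrary Cutoff).** Let $p_0\in\mathcal P_k$. With probability at least $1-1/N$, simultaneously for all $T_0\in[0,1]$,
$$\mathcal R(\hat f)\le CA_0(\log N+T)^C\,\psi_N .$$

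*Proof.* Fix a window, and apply Sections 3.1–3.4 with sample size $N'$. On $\mathcal U$, the point $x$ lies within $C\sqrt{sL}$ of $\operatorname{supp}p_0$, and the last coordinate ranges over an interval of length $\sqrt s$. Since $1/(\gamma L)\ge c\sqrt s/L^4$, we have $\mathcal N_{\mathcal U}\le CA_0L^Cs^{-k/2}$. Hence
$$\rho=\rho'\le CA_0L^Cs^{-k/2}/N .$$

Both $B$ and $\mathcal N_{\mathcal U}\le(C\gamma LR)^n$ are bounded by fixed powers of $N$. Choose $C_3$ so that $S\ge B^2N$, and put $\bar B^2=B^2+6\rho S$. Then choose $C_4$ so that the width conditions of Theorems 3.3(a) and 3.6 hold and the bound in Theorem 3.4(a) is at most $N^{-2}$. Theorem 3.6 and (3.2) give $\|\Pi_Yf_{W(\hat\tau)}-F\|_P^2\le C\rho$. This quantity is also at most $4Y^2=16L$.

We have $f_*=(x-\sqrt h\,F_\infty)/\alpha$ with $F_\infty=\mathbb E[Z\mid u]$, and $h/\alpha^2\le Cs$ on the window. Replacing $F$ by $F_\infty$ has a negligible effect. So does the complement of $\mathcal U$, by Cauchy–Schwarz and $\mathbb E\|F_\infty\|^4\le C$. Therefore
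$$\int_s^{2s}\mathbb E\|(\hat f-f_*)(X_t,t)\|^2dt\le CA_0L^C\,s^2\min\{1,s^{-k/2}/N\}.$$

Only windows with $s\ge T_0/2$ enter the risk. If $k\le4$, then $s^2\min\{1,s^{-k/2}/N\}\le1/N$. If $k>4$, this expression increases up to $s=N^{-2/k}$ and decreases afterwards. In both cases it is at most $C\psi_N$ for $T_0/2\le s\le1$.

For $t<2^{-j_0}$ the mean squared error is at most $dh/\alpha^2\le Ct$, which integrates to at most $C/N$. Theorem 3.7(a) handles $[1,T]$. Sum over the $O(\log N)$ windows and take a union bound. ∎

### 3.6 Lower Bounds

**Theorem 3.9 (Minimax Lower Bound).** Every estimator $\hat f$ based on $N$ clean samples and independent randomness satisfies
$$\sup_{p_0\in\mathcal P_k}\mathbb E\,\mathcal R(\hat f)\ge c\,\psi_N/T .$$

The proof, in Appendix B, is an application of Assouad's method. It shows that Theorem 3.7(a) is optimal up to logarithms for polylogarithmic $Q$, and that Theorem 3.8 is optimal up to logarithms for polylogarithmic $T$. In particular, $N^{-2/(d+3)}$, the minimax rate for general Lipschitz regression in $d+1$ variables, is not the minimax rate of this problem for any $d$ or $T_0$.

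**Theorem 3.10 (Exact ReLU Exponent).** Fix $a,\delta>0$. Suppose $Q\le(\log N)^a$ and $0<\eta\le c/Q^2$. For all large $N$ there is a law on two points, satisfying Assumption 2.1, such that the iterates (2.2) obey
$$\mathbb E\,\mathcal R(\Pi_Df^{\mathsf K}_{\hat\tau})\ge N^{-\kappa-\delta}$$
for every stopping time $\hat\tau$ that is a function of the inputs $u_1,\dots,u_N$.

This covers deterministic stopping times and the eigenvalue-based rule of [10]. The proof is in Appendix C.

## 4 Conclusion and Discussions

Compact support alone allows GD on a two-layer network to learn the score at the optimal rate, up to logarithms, with one noise draw per sample. At infinite width the ReLU cannot reach this rate, while a ReLU rounded at an inverse polylogarithmic scale can.

The results have three limitations. The constants and the powers of the logarithm depend on $d$, and we do not claim bounds polynomial in $d$. Theorem 3.10 concerns the infinite-width dynamics and does not exclude faster rates for narrow ReLU networks. Theorem 3.8 uses $O(\log N)$ networks of polynomial width, and we do not know whether a single narrow network can match it.

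## References

1. F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.
2. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
3. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
4. A. Braun, M. Kohler, S. Langer, H. Walk. Convergence rates for shallow neural networks learned by gradient descent. *Bernoulli* 30, 2024.
5. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
6. G. Fu, W. S. Lee. Approximation and generalization abilities of score-based neural network generative models for sub-Gaussian distributions. arXiv:2505.10880.
7. Y. Gao, Y. Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.
8. K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. *COLT*, 2025.
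9. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
10. Y. Han, M. Razaviyayn, R. Xu. Neural network-based score estimation in diffusion models: optimization and generalization. arXiv:2401.15604, version of April 2026.
11. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
12. Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
13. W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 2009.
14. I. Kuzborskij, C. Szepesvári. Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural networks. arXiv:2212.13848.
15. F. Liu, Y. Yang, W. Zhu. Diffusion score estimation with shallow neural networks: regularity, approximation, and finite-sample rates. arXiv:2610.27206.
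16. Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory* 85, 1996.
17. J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
18. M. Nguyen, N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
19. K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
20. Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
21. S. Strasman, S. Surendran, S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775.
22. R. Urfin, T. Bonnaire, G. Biroli, M. Mézard. First learn, then memorize: the spectral bias of diffusion models. arXiv:2609.35377.
23. T. Vaškevičius, V. Kanade, P. Rebeschini. The statistical complexity of early-stopped mirror descent. arXiv:2002.00189.
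24. A. Wibisono, Y. Wu, K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.
25. K. Zhang, C. H. Yin, F. Liang, J. Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. arXiv:2402.15602.
26. Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks. arXiv:2612.19301.

# Appendix

## A Proof of Theorem 3.4(b)

Homogeneity gives $f_W=J_WW$. Hence $g_W=J_WU$ and $J_0U=J_0\Delta$. Put
$$\lambda_r(u)=|w_r(0)^\top z|+B/\sqrt m,\qquad \delta_r=R\|w_r-w_r(0)\|+B/\sqrt m .$$
For $W\in\mathcal W$ we have $\sum_r\delta_r^2\le V:=10R^2\bar B^2$. If neuron $r$ has different activation patterns at $W$ and $W(0)$ on an input $u\in\mathcal U$, then $\lambda_r(u)\le\delta_r$. Also $|U_r^\top z|\le\lambda_r(u)$. Thus
$$\|g_W(u)-J_0\Delta(u)\|\le\sqrt{d/m}\,\sum_r\lambda_r(u)\,\mathbb I\{\lambda_r(u)\le\delta_r\}.\tag{A.1}$$

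Let $\omega_r\in\mathbb R^n$ consist of the first $n$ coordinates of $w_r(0)$. Let $\theta$ run through $m^{-1/5},2m^{-1/5},4m^{-1/5},\dots$, ending at the first value that is at least $1$. Put $I_\theta=\{r:\theta/2<\|\omega_r\|\le\theta\}$, dropping the lower constraint for the first class and the upper constraint for the last. Let $G_\theta$ be the part of the sum in (A.1) indexed by $I_\theta$.

*A pointwise bound.* Let $\beta=(m\theta^2)^{-1/3}$. Since $n\ge2$ and the bias is an independent standard Gaussian,
$$\mathbb P\big(r\in I_\theta,\ |w_r(0)^\top z_j|\le\beta\big)\le C\theta^2\beta .$$
The expected number of such $r$ is at most $C\beta^{-2}$. By Chernoff's bound, their number is at most $CL\beta^{-2}$ except with probability $e^{-L\beta^{-2}}$. So this holds w.h.p. for all $j$ and $\theta$. The elementary inequality $\lambda\,\mathbb I\{\lambda\le\delta\}\le\beta\,\mathbb I\{\lambda\le\beta\}+\delta^2/\beta$ then gives
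$$\max_jG_\theta(u_j)\le CLV(m\theta^2)^{1/3}.\tag{A.2}$$
For the first class this yields $\|G_\theta\|_N^2\le CL^2V^2m^{2/5}$.

*A bound on the mean.* The input density is at most $CT_0^{-d/2}$. For $r$ in any other class, the slab $\{|w_r(0)^\top z|\le\delta\}$ therefore has probability at most $CQ^C\delta/\theta+N^{-4}$.

Slabs form a VC class. By the relative deviation inequality [3, Theorem 5.1], w.h.p. the empirical frequency of every slab is at most twice its probability plus $CL/N$. Consequently
$$\frac1N\sum_jG_\theta(u_j)\le\sum_r\delta_r\Big(\frac{CQ^C\delta_r}\theta+\frac{CL}N\Big)\le CQ^CV\Big(\frac1\theta+\frac{\sqrt m}N\Big).$$
Multiplying by (A.2) gives
$$\|G_\theta\|_N^2\le CQ^CV^2\big(m^{1/3}\theta^{-1/3}+m^{5/6}\theta^{2/3}/N\big).$$
Take square roots and sum the two geometric series over $\theta\in[m^{-1/5},2]$. This gives
$$\Big\|\sum_\theta G_\theta\Big\|_N^2\le CQ^CV^2\big(m^{2/5}+m^{5/6}/N\big).$$
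None of the events used depends on $W$. Substituting into (A.1) proves the claim. ∎

## B Proof of Theorem 3.9

Take $s=1$ if $k\le4$, and $s=T_0\vee N^{-2/k}$ otherwise. Then $[s,2s]\subset[T_0,T]$ and $\psi_N=s^{2-k/2}/N$. Set
$$\ell=\frac{\min(1,D)}{5\sqrt d}\sqrt s,\qquad M=\lfloor s^{-k/(2d)}\rfloor,\qquad K=M^d,\qquad \beta=\tfrac14\sqrt{K/N}.$$
Note that $K\asymp s^{-k/2}$ and $K\le N$. Let $o_1,\dots,o_K$ be the points of $4\ell\{1,\dots,M\}^d$. For $\theta\in\{\pm1\}^K$, let $p^\theta$ give mass $(1\pm\theta_i\beta)/(2K)$ to $o_i\pm\ell e_1$, and let $f_\theta$ be its denoiser.

The support lies in the ball of radius $D$. For $\delta\le\sqrt s$ it is covered by $2K\le2\delta^{-k}$ balls of radius $\delta$. For $\sqrt s\le\delta\le1$ it is covered by $C(1+s^{(d-k)/2}\delta^{-d})\le C\delta^{-k}$ such balls. Thus $p^\theta\in\mathcal P_k$.

Suppose $\theta$ and $\theta'$ differ only at $i$. Their $\chi^2$ divergence is at most $4\beta^2/(K(1-\beta))\le1/(3N)$. By Pinsker's inequality, the laws of the two samples are within total variation $1/2$.

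For a small constant $c_1$, consider the disjoint sets
$$\mathcal C_i=\{(x,t):s\le t\le2s,\ \|x-\alpha(t)o_i\|\le c_1\ell\}.$$
Let $G$ be as in Lemma 3.1. Since $h\asymp s\asymp\ell^2$ and $\alpha\asymp1$, summing Gaussian weights over the lattice shows that on $\mathcal C_i$
$$\int G\,dp^\theta\asymp1/K,\qquad \|f_\theta-o_i\|\le C\ell .$$
These estimates are uniform in $\theta$ and in $c_1\le1/2$. In particular, the density of $X_t$ on $\mathcal C_i$ is at least $cs^{-d/2}/K$ under every $p^\theta$.

Let $G_\pm$ be the values of $G$ at the atoms $o_i\pm\ell e_1$. On $\mathcal C_i$ we have $G_\pm\asymp1$ and $|G_+-G_-|\le Cc_1$. The identity
$$f_{\theta'}-f_\theta=\frac{\int(x_0-f_\theta)\,G\,d(p^{\theta'}-p^\theta)}{\int G\,dp^{\theta'}}$$
therefore gives, for small $c_1$,
$$\|f_{\theta'}-f_\theta\|\ge c\beta\big[\ell(G_++G_-)-C\ell\,|G_+-G_-|\big]\ge c\beta\ell\qquad\text{on }\mathcal C_i .$$

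The volume of $\mathcal C_i$ is of order $s^{1+d/2}$. So for any function, the contributions of $\mathcal C_i$ to its risks under $\theta$ and $\theta'$ sum to at least $cs^2\beta^2/(KT)$. By the total variation bound, the expected contributions of an estimator sum to at least half of this. Average over $\theta$ and sum over $i$. The Bayes risk is at least $cs^2\beta^2/T\ge c\,\psi_N/T$. ∎

## C Proof of Theorem 3.10

We prove the bound $N^{-\kappa-C\delta}$ for $\delta<e^{-2}$ and an absolute constant $C$, which suffices. Other constants and the $o(1)$ terms may depend on $\delta$ and $a$. Note that $Q=N^{o(1)}$.

**The law.** Put
$$t_1=\min\{T,\log(1/\delta)\},\quad r_0=\sqrt{2h(T)(\kappa+\delta)\log N},\quad \lambda(t)=\frac{D\alpha(t)}{2h(t)},\quad \theta=\lambda(t_1)(1+\delta)r_0 .$$
Then $t_1\ge2$ and $h(t_1)\ge(1-\delta)h(T)$. Let $p_0$ have atoms at $\frac D2e_1$ and $-\frac D2e_1$, with masses in the ratio $e^{-2\theta}:1$. Its denoiser is
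$$f_*(x,t)=\tfrac D2\tanh(\lambda(t)x_1-\theta)\,e_1 .$$
Write $f_\tau$ and $f_*^1$ for the first coordinates of $f_\tau^{\mathsf K}$ and $f_*$. Since $\|f_*\|\le D/2$,
$$\|\Pi_Df_\tau^{\mathsf K}-f_*\|\ge\min\{|f_\tau-f_*^1|,\,D/2\}.\tag{C.1}$$

**Two consequences of Section 3.** The reproducing kernel Hilbert space $\mathcal H$ of $\mathsf K$ consists of the functions $\mathbb E_w[V(w)^\top z\,\mathbb I\{w^\top z\ge0\}]$. The norm is the least possible $\|V\|_{L^2(\varphi)}$. On $\mathcal U$, elements of the unit ball are bounded by $R$ and are mixtures of atoms of total variation at most $\sqrt{n+1}$. Apply (3.2) with $F=0$ and $Y=R$. W.h.p. over the inputs,
$$\|g\|_P^2\le8\|g\|_N^2+CQ^CN^{-\kappa}\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H.\tag{C.2}$$

Next, (2.2) is GD on the parameter $V$ of this linear model, with one copy of $V$ per output coordinate. Take the comparator $U(w)=v(w)e_{n+1}^\top$, with $v$ from Lemma 3.2. Now $g_W$ is the fixed function $\mathbb E_w[v\,\sigma'(w^\top z)]$, which is within $C/N$ of $F$ in $\|\cdot\|_N$. Inequality (3.5) is unchanged. The argument for (3.6) bounds the squared gradient at each $w$ by $CR^2(e_W^2+\rho)$. So (3.7) holds with the parameters of Theorem 3.7(b), and w.h.p.
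$$\sup_{\mathcal U}|f_\tau|\le CQ^C\qquad\text{whenever }\eta\tau\le N^\kappa.\tag{C.3}$$

**Short runs: $\eta\tau\le N^\kappa$.** By (2.2) and (C.3), $f_\tau=\sum_j\beta_j\mathsf K(\cdot,u_j)$ with $|\beta_j|\le N^{\kappa-1+o(1)}$.

The first coordinate of an input exceeds $r_0$ in absolute value with probability at most $N^{-\kappa-\delta+o(1)}$. So with probability $1-o(1)$, at most $N^{1-\kappa-\delta/2}$ inputs do so. Their total contribution to $f_\tau$ on $\mathcal U$ is at most $N^{-\delta/2+o(1)}$. Let $\bar f$ be the sum of the remaining terms.

Fix $t\in[t_1-1/r_0,t_1]$ and $(x_2,\dots,x_d)\in[0,1]^{d-1}$. The denoiser changes sign at $x_*=\theta/\lambda(t)=(1+\delta)r_0+O(1)$. We claim that $\bar f$, as a function of $x_1$, extends holomorphically to the disc $|x_1-x_*|\le cr_0$ and is bounded there by $N^{\kappa+o(1)}$.

To see this, write $z=(x_1,p)$, and write $z'=(x',p')$ for a training input with $|x'|\le r_0$. Both $p$ and $p'$ have last coordinate $1$, and $\|p\|\le C$. Put $P=z^\top z'$ and
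$$\Gamma(x_1)=\|z\|^2\|z'\|^2-P^2=\|x_1p'-x'p\|^2+\|p\|^2\|p'\|^2-(p^\top p')^2 .$$
This is a nonnegative quadratic with leading coefficient $\|p'\|^2$. Both its roots therefore lie at distance $\sqrt{\Gamma(x_*)}/\|p'\|$ from $x_*$. Moreover,
$$\sqrt{\Gamma(x_*)}\ge\max\{x_*-r_0,\ x_*\|p'\|-r_0\|p\|\}.$$
Use the first bound if $\|p'\|\le2\|p\|$ and the second otherwise. In both cases the distance is at least $2cr_0$. The same holds for the roots of $x_1^2+\|p\|^2$.

The angle $\vartheta=\operatorname{arccot}(P/\sqrt\Gamma)$ has derivative
$$\partial_{x_1}\vartheta=\frac{\frac12P\,\partial_{x_1}\Gamma-\Gamma\,\partial_{x_1}P}{\sqrt\Gamma\,(x_1^2+\|p\|^2)\,\|z'\|^2}.$$
This is holomorphic and bounded by $CQ^C$ on the disc of radius $cr_0$. Hence so is $\mathsf K(\cdot,u_j)$, and the claim follows.

Now consider
$$H(\zeta)=\bar f\big(x_*+\zeta/\lambda(t)\big)\cosh\zeta-\tfrac D2\sinh\zeta .$$
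It is holomorphic and bounded by $N$ for $|\zeta|\le c'r_0$, and $|H(i\pi/2)|=D/2$. Let $H_1$ be its Taylor polynomial of degree
$$q_1=\lceil2\log N/\log(c'r_0/2)\rceil=o(\log N).$$
Cauchy's estimate gives $|H-H_1|\le2/N$ on $|\zeta|\le2$. Expansion in Legendre polynomials gives $|H_1(i\pi/2)|\le C^{q_1}\|H_1\|_{L^2[-1,1]}$. It follows that $\|H\|_{L^2[-1,1]}\ge N^{-o(1)}$.

Divide by $\cosh\zeta$ and restore the omitted terms, which are polynomially small. We obtain
$$\int_{|x_1-x_*|\le1/\lambda(t)}|f_\tau-f_*^1|^2dx_1\ge N^{-o(1)},$$
uniformly in $\tau$ and in the fixed coordinates. This region lies in $\mathcal U$, so by (C.1) and (C.3) the projection costs only a factor $N^{o(1)}$. The input density on the region is at least $N^{-(\kappa+\delta)(1+\delta)^2/(1-\delta)-o(1)}$. Integrate over the other coordinates. With probability $1-o(1)$,
$$\mathcal R(\Pi_Df_\tau^{\mathsf K})\ge N^{-\kappa-C\delta}\qquad\text{for all }\tau\text{ with }\eta\tau\le N^\kappa.\tag{C.4}$$

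**Long runs: $\eta\tau>N^\kappa$.** The iterate is linear in the labels: $f_\tau(u)=\sum_j\ell_j(u)y_j^1$, where the weights $\ell_j$ depend only on the inputs and $\tau$. Put $S_\tau g=\sum_j\ell_j\,g(u_j)$.

For $g\in\mathcal H$ we have $g-S_\tau g=(I-\eta\widehat\Sigma)^\tau g$. Here $\widehat\Sigma$ is the empirical covariance operator on $\mathcal H$, and $0\preceq\eta\widehat\Sigma\preceq I$. So this difference has $\mathcal H$-norm at most $\|g\|_{\mathcal H}$, and squared empirical norm at most $\|g\|_{\mathcal H}^2/(\eta\tau)$.

On the cube $\mathcal C=[0,1]^d\times[1,2]$ the input density lies between $c/T$ and $C$. By (C.2),
$$\int_{\mathcal C}|g-S_\tau g|^2du\le CQ^CN^{-\kappa}\|g\|_{\mathcal H}^2 .\tag{C.5}$$

Divide $\mathcal C$ into $M^n$ equal cubes. On any one of them, let $g$ be a rescaled copy of a fixed smooth bump. It is supported in that cube, takes values in $[0,1]$, and equals $1$ on the concentric cube of half the side. We claim that $g$ agrees on $\mathcal U$ with an element of $\mathcal H$ of squared norm at most $CR^{n+1}M$.

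Indeed, Fourier inversion in polar coordinates gives $g(u)=\int_{\mathbb S^{n-1}}g_\omega(\omega^\top u)\,d\omega$, where
$$g_\omega(v)=\frac1{2(2\pi)^n}\int_{\mathbb R}e^{i\xi v}\,\hat g(\xi\omega)\,|\xi|^{n-1}d\xi .$$
By Plancherel's identity and scaling, $\int\|g_\omega'\|_{L^2}^2d\omega\le CM$ and $\int|g_\omega(-R)|d\omega\le C$. For $\|u\|\le R$,
$$g_\omega(\omega^\top u)=g_\omega(-R)+\int_{-R}^R\mathbb I\{\omega^\top u\ge v\}\,g_\omega'(v)\,dv .$$
Under $\varphi$, the normal $\omega$ and offset $v$ of the halfspace $\{w^\top z\ge0\}$ have joint density $c(1+v^2)^{-(n+1)/2}$. This is at least $cR^{-n-1}$ for $|v|\le R$. Also, the constant $1=2\,\mathbb P(w^\top z\ge0)$ has $\mathcal H$-norm at most $2$. Taking $V$ along the bias coordinate proves the claim.

Choose the largest integer $M$ for which the resulting bound in (C.5) is at most $\frac18(2M)^{-n}$. Then $M=N^{1/(2n+1)-o(1)}$. By Chebyshev's inequality, $S_\tau g\ge1/2$ on at least half of the inner cube.

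W.h.p. each small cube contains at most $CNM^{-n}$ inputs. Cauchy–Schwarz then gives
$$\sum_{j:\,u_j\in\mathcal C}\ell_j(u)^2\ge cM^n/N=N^{-\kappa-o(1)}$$
on a subset of $\mathcal C$ of volume at least $2^{-n-1}$.

Fix $u$ in this subset. Condition on all inputs and on the labels of inputs outside $\mathcal C$. The remaining labels are independent and bounded, with variances at least $v_0=ce^{-2\theta}=N^{-o(1)}$. The error $\Xi=f_\tau(u)-f_*^1(u)$ is an affine function of them, so
$$\mathbb E\,\Xi^2\ge v_0N^{-\kappa-o(1)},\qquad \mathbb E\,\Xi^4\le Cv_0^{-1}(\mathbb E\,\Xi^2)^2 .$$
The Paley–Zygmund inequality gives $\Xi^2\ge\frac12\mathbb E\,\Xi^2$ with probability at least $cv_0$. Apply (C.1) and integrate over $u$. W.h.p. over the inputs,
$$\mathbb E\big[\mathcal R(\Pi_Df_\tau^{\mathsf K})\mid u_1,\dots,u_N\big]\ge N^{-\kappa-o(1)}\qquad\text{for all }\tau\text{ with }\eta\tau>N^\kappa.\tag{C.6}$$

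**Conclusion.** Use (C.4) on the event $\{\eta\hat\tau\le N^\kappa\}$. On its complement use (C.6), which applies because $\hat\tau$ is a function of the inputs. The exceptional events have total probability $o(1)$, so the expected risk is at least $(1-o(1))N^{-\kappa-C\delta}$. ∎
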